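# A note on the time complexity of ϵ-indicator subset selection in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ candidate points and $m$ reference points with $d$ objectives, ϵ-indicator subset selection asks for the $k$ candidates that best approximate the reference points. Vaz, Paquete and Ponte treated the case $d=2$ by means of the consecutive ones property and showed that this property is lost for $d>2$. We study how much any extension to larger dimensions can gain over exhaustive search. For fixed $d$ and $k$, we solve the problem in $\tilde O(mn+n^{(1-1/d)k})$ time. The saving of $1/d$ is nearly optimal: under the hyperclique hypothesis, for $d\ge4$ and $k\ge 2^d$, the exponent is at least $(1-O(\log\log d/d))k$, even if the two point sets coincide. Without any hypothesis, we show that the asymptotic exponent per selected point converges, as $d$ grows, to the corresponding exponent of hyperclique detection.

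*Keywords:* Multiobjective optimization, subset selection, ϵ-indicator, set covering, lower bounds

## 1. Introduction

Heuristics for multiobjective optimization repeatedly reduce a set of $n$ points to $k$ representatives. One criterion for this choice is the ϵ-indicator with respect to a set of $m$ reference points. Vaz, Paquete and Ponte [1] proved the correctness of an algorithm of Ponte et al. [2] for two objectives and made it faster. The algorithm solves a sequence of set covering problems whose matrices have the consecutive ones property. Bringmann et al. [3] later reached $O(n\log n+m\log m)$ time. The note [1] ends with an example in which the property fails for three objectives. This leaves open how much of the gain over the enumeration of about $n^k$ subsets survives for $d>2$ objectives.

For $d=3$ the problem is NP-hard [4]. The closest earlier work is that of Bringmann et al. [5] on the underlying problem of covering points by $k$ orthants. For input size $N$, they give an $N^{O(\sqrt k)}$-time algorithm for $d=3$. For $d\ge 4$, they exclude $N^{o(k)}$ time under the Exponential Time Hypothesis (ETH), which does not determine the constant in front of $k$. Chan et al. [6] study exact exponents of geometric covering problems. They give conditional lower bounds with exponent $4/3$ for three unit hypercubes and exponent $k$ for $k$ Euclidean balls in dimension $7k$. For orthants in arbitrary fixed dimension, the best upper bound that we know of is $\tilde O(N^{k-1})$, where the last orthant is found by range searching (see [6]).

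This note bounds the constant in front of $k$ from both sides. A fraction $1/d$ of the exponent can always be saved. Under the hyperclique hypothesis [7], and for $k\ge2^d$, at most a fraction $O(\log\log d/d)$ can be saved. The bounds concern fixed $d$ and $k$, and the hidden factors are large.

We do not use ETH, which the subexponential algorithm for exact cover announced in [8] would contradict. Our reductions go in both directions, so they also give a result that needs no hypothesis at all (Section 5).

## 2. Notation and main result

Let $A$ and $B$ be sets of $n$ and $m$ mutually nondominated points in $\mathbb R^d_{>0}$, where all objectives are maximized. We write $a^i$ for the $i$-th coordinate of $a$, and
$$I_\epsilon(A',B)=\max_{b\in B}\min_{a\in A'}\epsilon(a,b),\qquad \epsilon(a,b)=\max_i b^i/a^i .$$
The *subset selection problem* is to minimize $I_\epsilon(A',B)$ over all $A'\subseteq A$ with $|A'|=k$.

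Algorithms are deterministic and run on a word RAM, and the input coordinates are integers of $O(\log(m+n))$ bits. The numbers $d$ and $k$ are constants. The notation $\tilde O$ hides a power of $\log(m+n)$ that may depend on them. Logarithms are binary, and $[k]=\{1,\dots,k\}$.

We say that $a$ *covers* $b$, and write $b\leqq a$, if $b^i\le a^i$ for all $i$. A *$k$-cover* of $B$ is a tuple in $A^k$, possibly with repetitions, such that each point of $B$ is covered by one of its entries. The optimal value is at most $\epsilon$ if and only if $\{b/\epsilon:b\in B\}$ has a $k$-cover. As in [1, 2], we can therefore sort the $mn$ values $\epsilon(a,b)$ and perform binary search, solving one covering problem in each step.

Let $e(d,k)$ be the infimum of all $c\ge1$ such that subset selection with $B=A$ can be solved in $O(n^c)$ time.

An *$h$-ary constraint problem* has $K\ge h$ variables with values in $\{0,\dots,q-1\}$ and a list of forbidden assignments, each to $h$ of the variables. The question is whether some assignment to all variables avoids the list. This is the $K$-partite form of finding a $K$-clique in an $h$-uniform hypergraph. For fixed $h$ and $K$, let $\eta(h,K)\le K$ be the infimum of all $c\ge 1$ such that it can be solved in $O(q^c)$ time.

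The *hyperclique hypothesis* [7] asserts that $\eta(h,K)=K$ for all $K>h\ge3$. We need it for only one value of $h$.

**Theorem 2.1.** *Assume that, for some $h\ge3$, we have $\eta(h,K)=K$ for all $K>h$. Then there is a constant $C$ such that, for all $d\ge4$ and $k\ge2^d$,*
$$\Big(1-\frac{C\log\log d}{d}\Big)k\;\le\; e(d,k)\;\le\;\Big(1-\frac1d\Big)k .$$

The upper bound follows from Theorem 3.1 and does not use the assumption. The lower bound follows from Theorem 4.1.

## 3. Algorithmic improvement

**Theorem 3.1.** *For fixed $d\ge2$ and $k$, the subset selection problem can be solved in $\tilde O(mn+n^{(1-1/d)k})$ time.*

We show that, if a $k$-cover exists, then some $k$-cover can be decoded quickly from about $(1-1/d)k\log n$ bits. The use of a random order to save bits comes from the satisfiability coding lemma of Paturi, Pudlák and Zane [9]. Here it is applied to the single coordinates of a search in a $k$-d tree [10].

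### 3.1. Requirements

Number the points of $A$, and let $(x_1,\dots,x_k)$ be the lexicographically first $k$-cover. Let $P_j$ be the set of points of $B$ that are covered by no $x_l$ with $l\ne j$. The *requirement* of $j$ is the vector $\rho_j$ with
$$\rho_j^i=\max\{b^i:b\in P_j\},\qquad\text{where }\max\emptyset=-\infty .$$
Replacing $x_j$ by $a$ yields a $k$-cover exactly when $\rho_j\leqq a$. Hence $x_j$ is the first point of $A$ that covers $\rho_j$. Put $x_0=(-\infty,\dots,-\infty)$.

**Proposition 3.2.** *For all $j$ and $i$, either $\rho_j^i=-\infty$, or there are $d-1$ indices $l_f\in\{0,\dots,k\}\setminus\{j\}$, one for each coordinate $f\ne i$, such that*
$$\rho_j^i=\max\{b^i:\ b\in B,\ b^f>x_{l_f}^f\text{ for all }f\ne i\}.\tag{1}$$

*Proof.* Let $b_*\in P_j$ attain $\rho_j^i$. Among the indices $l\ne j$ with $x_l^f<b_*^f$, choose $l_f$ with the largest value $x_l^f$. Then $b_*$ satisfies the conditions in (1).

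Suppose that $b$ also satisfies them and that $b^i\ge b_*^i$. For each $l\neq j$, there is a coordinate $f$ with $x_l^f<b_*^f$. If $f=i$, then $x_l^i<b^i$. Otherwise, $x_l^f\le x_{l_f}^f<b^f$. Thus $b\in P_j$, and so $b^i\le\rho_j^i$. □

We call the constant $-\infty$ or the expression (1), as the case may be, the *formula* of the pair $(j,i)$.

### 3.2. Median splits

To *split* a set $S\subseteq A$ along coordinate $i$, sort it by this coordinate, breaking ties by number. Let $S^-$ consist of the first $\lfloor|S|/2\rfloor$ points and $S^+$ of the others, and let $\tau=\min\{a^i:a\in S^+\}$.

The *search* for $x_j$ starts with $S=A$ and with all coordinates active. It visits the active coordinates cyclically, in the order $1,\dots,d$. At coordinate $i$, it splits $S$ and keeps the half that contains $x_j$. If this half is $S^+$ and $\rho_j^i\le\tau$, then $i$ becomes inactive. The search stops as soon as $|S|=1$ or no coordinate is active.

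Let $u_{ji}$ be the number of splits along $i$. Then $\sum_i u_{ji}\le\lceil\log n\rceil$. These numbers determine the sequence of coordinates, since round $z$ visits exactly those $i$ with $u_{ji}\ge z$.

**Proposition 3.3.** *The point $x_j$ is the first point of the final set $S$. At every split along $i$, except possibly the last, the search keeps $S^+$ if and only if $\rho_j^i>\tau$.*

*Proof.* The first claim is clear if $|S|=1$. Otherwise all coordinates are inactive, so every point of $S$ covers $\rho_j$. The point $x_j\in S$ is the first point of $A$ that does so.

If the search keeps $S^-$, then $\rho_j^i\le x_j^i\le\tau$. If it keeps $S^+$ and $i$ stays active, then $\rho_j^i>\tau$. □

### 3.3. Enumeration

A *plan* consists of

- nonnegative integers $u_{ji}$ with $\sum_iu_{ji}\le\lceil\log n\rceil$ for each $j$;
- a set $F\subseteq[k]\times[d]$ of *forced* pairs, with a formula for each of them.

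We say that $j$ *depends* on $l\in[k]$ if $l$ occurs in the formula of a forced pair $(j,i)$. This relation is required to be acyclic. There are $O(\log^{dk}n)$ plans. The *length* of a plan is $|F|+\sum_{(j,i)\notin F}u_{ji}$.

A plan and a bit string of this length are decoded into a tuple in $A^k$ by running the $k$ searches in an order compatible with the dependencies. For a pair that is not forced, the halves are chosen by $u_{ji}$ bits of the string. For a forced pair, we evaluate the formula and apply the rule of Proposition 3.3, using one bit for the last split. Each search returns the first point of its final set. A split of a singleton leaves it unchanged, so the decoding is always defined.

By Propositions 3.2 and 3.3, a plan with the true numbers $u_{ji}$ and the true formulas decodes some string into $(x_1,\dots,x_k)$.

*Proof of Theorem 3.1.* Order $[k]$ uniformly at random, and force $(j,i)$ if all nonzero indices in its formula precede $j$. There are at most $d-1$ such indices, so this happens with probability at least $1/d$. The numbers $u_{ji}$ do not depend on the order. By averaging, $(x_1,\dots,x_k)$ is obtained from a plan of length at most
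$$(1-1/d)\,k\lceil\log n\rceil+dk .$$
We enumerate all plans that obey this bound, together with all their strings. This gives $\tilde O(n^{(1-1/d)k})$ tuples, and we test each for being a $k$-cover.

It remains to decode and test a tuple in $\tilde O(1)$ time. For each of the $O(\log^dn)$ possible vectors $(u_{j1},\dots,u_{jd})$, we precompute the binary tree of all splits, with the values $\tau$ and the first point of each leaf. This takes $\tilde O(n)$ time. We also store $B$ in range trees [11]. After $\tilde O(m)$ preprocessing time, they answer orthogonal maximum and counting queries in $\tilde O(1)$ time. Formula (1) is one maximum query. The number of points covered by a tuple is obtained from $2^k-1$ counting queries by inclusion and exclusion.

Each covering problem thus takes $\tilde O(m+n+n^{(1-1/d)k})$ time, and the binary search of Section 2 completes the proof. □

## 4. Lower bound

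**Theorem 4.1.** *For every $h\ge2$ there is a constant $C_h$ such that, for all $d\ge4$ and $k\ge2^d$,*
$$\frac{e(d,k)}{k}\;\ge\;\inf_{K\ge k,\ K>h}\frac{\eta(h,K)}{K}-\frac{C_h\log\log d}{d}.$$

Each selected point will store several variables of a constraint problem, and each reference point will act as a clause. A reference point can test $y>\alpha$ or $y<\alpha$ on a selected point, but not the disjunction $y\neq\alpha$. Storing every variable twice would halve the exponent. Instead, we guess the sums of groups of $t$ variables, and test a variable through the other members of a group. The guesses cost a fraction $O(1/t)$ of the exponent. The main task is to realize all tests with $O(t\log\log t)$ coordinates, however large $k$ is, and with a number of reference points that is linear in the number of candidates.

Several ingredients are borrowed. Fixing block sums is in the spirit of the reduction to hitting set by Cygan et al. [12]. Recovering a symbol along different axes of a product is the idea of the subcube batch codes of Ishai et al. [13]. The groups along one axis follow the subset design of Maddah-Ali and Niesen [14]. We also need the following fact, due to Hajnal and Spencer [15], whose proof we recall.

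**Proposition 4.2.** *A set of $L\ge4$ elements has a family of $O_h(\log\log L)$ linear orders with the following property. Given an element $x$ and at most $2h$ other elements, some order of the family puts $x$ before all of them.*

*Proof.* Represent the elements by binary strings of length $\beta=\lceil\log L\rceil$. A mask $\mu\in\{0,1\}^\beta$ orders the strings $x$ by the lexicographic order of $x\oplus\mu$. The string $x$ precedes the given strings if $\mu$ agrees with $x$ in the at most $2h$ positions where they first differ from $x$. There are at most $(2\beta)^{2h}$ conditions of this kind, and a random mask meets each with probability at least $4^{-h}$. By the union bound, some $O_h(\log\beta)$ masks meet them all. □

### 4.1. Slots and groups

Fix $h\ge2$ and $t\ge4$, and put
$$\ell=2ht,\qquad s=\ell+t-1,\qquad R=2h\cdot h^h+1 .$$
Let $\Lambda$ be the family of $(t-1)$-element subsets of $\mathbb Z_s$. Let $M=|\Lambda|^R$, assume that $k\ge M$, and put $g=\lfloor k/M\rfloor$ and $K=\ell gM$. We are given an $h$-ary constraint problem with $K$ variables. Only the domain size $q$ grows. We write $y_v$ for the value of variable $v$.

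A *slot* is an element $p$ of $[g]\times\Lambda^R$. Its component in *direction* $r\in[R]$ is denoted by $X_r(p)\in\Lambda$. We distribute the variables over the slots, $\ell$ to each, and write $p_v$ for the slot of $v$. The *colour* of $p$ is $c(p)=(c_1(p),\dots,c_R(p))\in\mathbb Z_s^R$, where
$$c_r(p)=\sum_{i\in X_r(p)}i .$$
The *class* of $p$ is $\sum_rc_r(p)\in\mathbb Z_s$.

The set $\mathbb Z_s\setminus X_r(p)$ has $\ell$ elements. For each slot $p$ and direction $r$, we use them as distinct *labels* $\lambda_r(v)$ of the variables of $p$.

Two variables $v,w$ are in the same *$r$-group* if their slots agree in all components other than $X_r$, and
$$X_r(p_v)\cup\{\lambda_r(v)\}=X_r(p_w)\cup\{\lambda_r(w)\}.$$
Call this $t$-element set $Z$. For each $i\in Z$, the group has exactly one member with label $i$, and the slot of this member has $X_r=Z\setminus\{i\}$. Hence the $r$-groups partition the variables into sets of size $t$, and there are $RK/t$ groups in all. This description also gives the following property.

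**(G)** The slots of an $r$-group agree in $X_{r'}$ for every $r'\neq r$. They have distinct values of $c_r$, and hence distinct classes. If $v\ne w$ are members of the group, then $\lambda_r(v)\in X_r(p_w)$.

### 4.2. Clauses

A *literal* is an inequality $\nu y_v\ge\theta$ with $\nu\in\{-1,1\}$ and an integer $\theta$ with $|\theta|\le q$. A *clause* is a disjunction of literals. Given directions $r,r'$, the *key* of a slot $p$ is $(c_r(p),c_{r'}(p))$. A clause is *readable* if it satisfies two conditions.

**(R1)** The slots of its literals have pairwise distinct colours, and at most $2h$ of them lie in any one class.

**(R2)** For each literal, with variable $v$, there are directions $r,r'$ with the following property. The slots $p$ of the other literals that satisfy $\lambda_r(v)\notin X_r(p)$ have at most $2h$ different keys, and none of these is the key of $p_v$.

**Proposition 4.3.** *Let $\sigma$ prescribe a sum for each group. In $O(q^\ell)$ time one can construct $O(q^\ell)$ readable clauses whose common solutions are exactly the solutions of the constraint problem with group sums $\sigma$.*

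*Proof.* Let $G$ be a set of variables and $\theta$ any integer. The inequality $\nu\sum_{v\in G}y_v\ge\theta$ is equivalent to the conjunction of the clauses
$$\bigvee_{v\in G}\big(\nu y_v\ge\nu w_v+1\big),\qquad w\in\{0,\dots,q-1\}^G,\quad \nu\sum_{v\in G} w_v<\theta.\tag{2}$$
Indeed, the inequality implies each clause. If it fails, then so does the clause with $w=y$.

We express each prescribed sum by two inequalities, and hence by $O(q^t)$ clauses. These are readable by (G). In (R2), take $r=r'$ to be the direction of the group, so that no other slot has to be considered.

Now consider a forbidden assignment. Avoiding it is a disjunction of $2h$ inequalities, namely $y_v>\alpha_v$ and $y_v<\alpha_v$ for each of its $h$ variables. Let $v_f$ be the variable of the $f$-th inequality, and let $p_f$ be its slot.

Every direction $r$ partitions the $h$ variables according to the value of $c_r$ on their slots. There are at most $h^h$ partitions, so some $2h+1$ distinct directions $r_0,r_1,\dots,r_{2h}$ give the same one.

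Let $G_f$ be the $r_f$-group of $v_f$, with $v_f$ removed. Given the prescribed sums, the $f$-th inequality is equivalent to an inequality on $\sum_{v\in G_f}y_v$. By (2), this is a conjunction of at most $q^{t-1}$ clauses. By distributivity, the disjunction of the $2h$ inequalities becomes a conjunction of at most $q^{2h(t-1)}$ clauses. Each has one literal for each member of each $G_f$. There are $O(q^h)$ forbidden assignments, so the total number of clauses is $O(q^{\ell})$.

It remains to check that these clauses are readable. For $v\in G_f$, take $r=r_f$ and $r'=r_0$. By (G), the other members of $G_f$ need not be considered in (R2). For $f'\ne f$, the direction $r_{f'}$ differs from $r_f$ and $r_0$, so all slots of $G_{f'}$ have the same key
$$\big(c_{r_f}(p_{f'}),\ c_{r_0}(p_{f'})\big).$$
The key of $p_v$ has second entry $c_{r_0}(p_f)$, and its first entry differs from $c_{r_f}(p_f)$. We distinguish two cases.

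- If $c_{r_0}(p_f)\ne c_{r_0}(p_{f'})$, the two keys differ in the second entry.
- Otherwise $c_{r_f}(p_f)=c_{r_f}(p_{f'})$, because $r_0$ and $r_f$ give the same partition. Then the keys differ in the first entry.

This proves (R2). It also shows that slots from different sets $G_f$ have different colours. By (G), the slots within one $G_f$ have different classes, and (R1) follows. □

### 4.3. Points

**Proposition 4.4.** *Given $O(q^\ell)$ readable clauses, one can construct in $O(q^\ell)$ time two sets $A_0,B_0\subseteq\{0,\dots,U\}^{d_0}$ of size $O(q^\ell)$, with $U=O(q)$ and $d_0=O_h(t\log\log t)$, such that $B_0$ has a $k$-cover from $A_0$ if and only if the clauses have a common solution. The dimension $d_0$ does not depend on $k$.*

*Proof.* Add $k-gM$ dummy slots, with colour and class zero and without variables. Number all slots from $1$ to $k$. Let $\Pi$ and $\Pi'$ be the families of orders given by Proposition 4.2 for $\mathbb Z_s^R$ and $\mathbb Z_s^2$. We regard an order as a map to the ranks $1,2,\dots$. Put $U=k+3qs^2+2q$.

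The set $A_0$ has one *candidate* for each slot $p$ and each assignment $y$ to the variables of $p$. Its coordinates are of two kinds.

- There is a *selecting* coordinate for each $(z,\pi,\nu)\in\mathbb Z_s\times\Pi\times\{-1,1\}$. Sort the slots of class $z$ by the rank of their colour in $\pi$, breaking ties by $\nu$ times their number. If $p$ has class $z$, the coordinate is the position of $p$ in this list. Otherwise it is $U$.
- There is a *reading* coordinate for each $(r,r',i,\pi,\nu)\in[R]^2\times\mathbb Z_s\times\Pi'\times\{-1,1\}$. If $p$ has a variable $v$ with $\lambda_r(v)=i$, the coordinate is
$$3q\,\pi\big(c_r(p),c_{r'}(p)\big)+\nu y_v .$$
Otherwise it is $U$.

The dimension is $d_0=2s|\Pi|+2R^2s|\Pi'|=O_h(t\log\log t)$.

Let $Q$ be a nonempty set of slots with distinct colours and at most $2h$ slots in each class. Define a point $b(Q)$ as follows. Each selecting coordinate is the minimum of that coordinate over $Q$, and each reading coordinate is zero. We claim that a candidate covers $b(Q)$ if and only if its slot is in $Q$.

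Candidates of slots in $Q$ clearly cover $b(Q)$. Let $p\notin Q$ have class $z$. Choose $\pi\in\Pi$ that puts $c(p)$ before all other colours of the slots of class $z$ in $Q$. At most one slot of $Q$ has colour $c(p)$, and we choose $\nu$ so that $p$ precedes it. In coordinate $(z,\pi,\nu)$, the slot $p$ is then smaller than all slots of $Q$. This proves the claim.

We put $b(\{p\})$ into $B_0$ for every slot $p$. Since there are $k$ slots, a $k$-tuple covers these points exactly when it has one candidate from each slot. Such tuples correspond to assignments to all variables.

For each clause, we add one more point to $B_0$. Start from $b(Q)$, where $Q$ is the set of slots of the clause; this is allowed by (R1). For each literal $\nu y_v\ge\theta$, take $r,r'$ from (R2). Choose $\pi\in\Pi'$ that puts the key of $p_v$ before the other keys named in (R2), and let $j$ be its rank. Raise the coordinate $(r,r',\lambda_r(v),\pi,\nu)$ to
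$$3qj+\theta .$$

In this coordinate, a candidate of $p_v$ has the value $3qj+\nu y_v$. Every candidate of another slot of $Q$ has a value greater than $3qj+2q$. In particular, $p_v$ is strictly lowest among the slots of $Q$, so different literals use different coordinates. It follows that a candidate covers the new point if and only if it belongs to the slot of a literal and satisfies that literal. Hence the $k$-covers correspond to the common solutions of the clauses. □

### 4.4. A single nondominated set

**Proposition 4.5.** *Let $A_0,B_0\subseteq\{0,\dots,U\}^{d_0}$ be nonempty, and let $d\ge d_0+2$. In linear time one can construct a number $\epsilon$ and a set $A$ of $|A_0|+(k+1)|B_0|$ mutually nondominated points in dimension $d$ with the following property. Some $k$-element subset $A'\subseteq A$ satisfies $I_\epsilon(A',A)\le\epsilon$ if and only if $B_0$ has a $k$-cover from $A_0$. The coordinates are positive integers, polynomially bounded in $U+|A|$.*

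*Proof.* Let $A_0=\{a_1,a_2,\dots\}$ and $\Delta=U+|A_0|$. Let $b_1,\dots,b_\mu$ list each point of $B_0$ exactly $k+1$ times, and let $\mathbf 1$ be the all-ones vector. Define
$$\hat a_i=(a_i,\ i,\ -i),\qquad \hat b_j=\big(b_j+\Delta\mathbf 1,\ -2\Delta j,\ -2\Delta(\mu+1-j)\big).$$
Two points of the same kind are mutually nondominated because of the last two coordinates. Moreover, $\hat b_j$ is larger than $\hat a_i$ in coordinate $1$ and smaller in coordinate $d_0+1$.

Say that $x$ *serves* $x'$ if $x'\leqq x+\Delta\mathbf 1$. Then:

- $\hat a_i$ serves every $\hat a_{i'}$;
- $\hat a_i$ serves $\hat b_j$ if and only if $b_j\leqq a_i$;
- $\hat b_j$ serves $\hat b_{j'}$ only if $j=j'$.

A $k$-cover therefore gives at most $k$ points that serve all points, and we can pad them to exactly $k$. Conversely, suppose that $k$ points serve all points. Every point of $B_0$ has a copy that is not among them, and this copy must be served by some $\hat a_i$. This gives a $k$-cover.

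Finally, pad the points with zeros to dimension $d$ and translate them into a box $\{0,\dots,V\}^d$. Add $W=\Delta V+1$ to all coordinates, and put $\epsilon=1+\Delta/W$. For integers $\alpha,\beta\in[0,V]$, we have
$$W+\alpha\le\epsilon(W+\beta)\iff\alpha\le\beta+\Delta+\Delta\beta/W\iff\alpha\le\beta+\Delta .$$
Thus $\epsilon(x,x')\le\epsilon$ holds exactly when $x$ serves $x'$. □

*Proof of Theorem 4.1.* Note that $M\le2^{sR}$. Hence there is a constant $C'\ge1$, depending only on $h$, such that $d_0+2$ and $\log(tM)$ are both at most $C't\log\log t$ for all $t\ge4$.

Let $t\ge4$ be the largest integer with $C't\log\log t\le d$. If there is none, then $d$ is bounded in terms of $h$, and the theorem is trivial for large $C_h$. Otherwise $t=\Omega_h(d/\log\log d)$. Since $k\ge2^d\ge tM$, we have $gM\ge(1-1/t)k$. Therefore $K=\ell gM\ge k$, and also $K>h$.

To solve the constraint problem, we try all choices of the group sums $\sigma$. There are at most $(tq)^{RK/t}$ of them. For each, Propositions 4.3–4.5 give one instance of subset selection in dimension $d$, with $B=A$ and $n=O(q^\ell)$. We solve it and compare the value of the optimal subset with $\epsilon$. It follows that
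$$\eta(h,K)\le RK/t+\ell\,e(d,k).$$
Dividing by $\ell$, we obtain $e(d,k)\ge\big(\eta(h,K)/K-R/t\big)gM$. Since $(1-1/t)k\le gM\le k$ and $\eta(h,K)\le K$, this gives
$$\frac{e(d,k)}k\ \ge\ \frac{\eta(h,K)}{K}-\frac{R+1}{t}.\qquad\square$$

### 4.5. Discussion

Table 1 places the new bounds among the earlier ones.

| Case | Upper bound | Lower bound |
|---|---|---|
| $d=2$ | $O(N\log N)$ [3] | |
| $d=3$ | $N^{O(\sqrt k)}$ [5] | no $N^{o(\sqrt k)}$, under ETH [5] |
| $d\ge4$ | $\tilde O(N^{k-1})$, see [6] | no $N^{o(k)}$, under ETH [5] |
| $d\ge4$, $k\ge2^d$ (this note) | $\tilde O(N^{(1-1/d)k})$ | $N^{(1-O(\log\log d/d))k}$, under the hyperclique hypothesis |

Table 1: Bounds for fixed $d$, with $N=m+n$. The results of [5, 6] are stated for covering problems.

The instances of Proposition 4.5 meet the nondominance assumptions of [1]. They belong to the case $B=A$, which is proposed there for situations where no reference set is available. For this case, the lower bound contrasts with selection under the Euclidean or the maximum distance. That is the discrete $k$-center problem, which takes $n^{O(k^{1-1/d})}$ time in fixed dimension [16].

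The factor $\log\log d$ enters only through Proposition 4.2. We do not know whether it can be removed.

## 5. Extensions

We now drop the hyperclique hypothesis. Define the asymptotic exponents per selected point and per variable by
$$\gamma_d=\liminf_{k\to\infty}\frac{e(d,k)}k,\qquad \kappa_h=\liminf_{K\to\infty}\frac{\eta(h,K)}K,\qquad \kappa=\sup_{h\ge2}\kappa_h .$$
The hypothesis implies that $\kappa=1$. If faster hyperclique algorithms exist, their saving can be combined with that of Section 3.

**Theorem 5.1.** *For all $h\ge2$ and $d\ge4$,*
$$\kappa_h-\frac{C_h\log\log d}{d}\ \le\ \gamma_d\ \le\ \Big(1-\frac1d\Big)\kappa .$$
*In particular, $\lim_{d\to\infty}\gamma_d=\kappa$.*

*Proof.* The first inequality follows from Theorem 4.1. For the second, fix an integer $w\ge d$ and put $\alpha=1-1/d+1/w$.

We modify the choice of the plan in the proof of Theorem 3.1. Give each $j\in[k]$ an independent uniform level in $[w]$. Force $(j,i)$ if all nonzero indices in its formula have a lower level than $j$. This has probability at least
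$$\frac1w\sum_{z=0}^{w-1}\Big(\frac zw\Big)^{d-1}\ \ge\ \frac1d-\frac1w .$$
Hence it suffices to consider plans of length at most $\alpha k\lceil\log n\rceil+dk$ in which every chain of dependencies has at most $w$ indices. An index depends directly on at most $d(d-1)$ others. Under such a plan, each decoded point is therefore determined by the bits of at most $d^{2w}$ indices.

Arrange the string so that the at most $\lceil\log n\rceil+d$ bits of each index are consecutive. Cut it into blocks of $\lceil(\log n)/w\rceil$ bits, and regard each block as a variable with $q=O(n^{1/w})$ values. For large $n$, there are at most $\alpha wk+2$ variables, and the bits of one index meet at most $w+2$ of them.

Next we express that the decoded tuple $(x_1,\dots,x_k)$ is a $k$-cover. We try all linear orders $\prec_1,\dots,\prec_d$ of $\{0,\dots,k\}$ that start with $0$, and impose two kinds of constraints.

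1. If $j\prec_i l$, then $x_j^i\le x_l^i$.
2. Let $l_1,\dots,l_d\in\{0,\dots,k\}$ be such that every $j\in[k]$ satisfies $j\preceq_i l_i$ for some $i$. Then no $b\in B$ satisfies $b^i>x_{l_i}^i$ for all $i$.

Every tuple satisfies the constraints of the first kind for some orders. Assume that they hold. Then a point $b$ that violates a constraint of the second kind is uncovered. Conversely, an uncovered point $b$ violates the constraint in which $l_i$ is the last index in $\prec_i$ with $x_{l_i}^i<b^i$.

Each constraint involves at most $d$ decoded points, and hence at most $h'=d^{2w+1}(w+2)$ variables. The forbidden assignments can thus be listed in time $n^{O_{d,w}(1)}$, with an exponent independent of $k$. The number of plans, orders and binary search steps is $\tilde O(1)$. After adding unused variables, we obtain
$$e(d,k)\le\frac{\eta(h',K)}{w}+O_{d,w}(1)\qquad\text{whenever }K\ge\max\{h',\ \alpha wk+2\}.$$

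Let $K$ run through a sequence along which $\eta(h',K)/K$ tends to $\kappa_{h'}$, and take the largest admissible $k$ for each $K$. This gives $\gamma_d\le\alpha\kappa_{h'}\le\alpha\kappa$. Letting $w\to\infty$ proves the second inequality. The limit follows by letting $d\to\infty$ and then taking the supremum over $h$. □

An assumption on hypercliques therefore cannot be avoided in Theorem 2.1. There is a constant $\delta>0$ with $\gamma_d\le1-\delta$ for all $d$ if and only if $\kappa<1$. Moreover, unless $\kappa=0$, no fixed dimension attains the limit, so for every $d$ some larger dimension is strictly harder.

## References

[1] D. Vaz, L. Paquete, A. Ponte, A note on the ϵ-indicator subset selection, Theoretical Computer Science (2013), doi:10.1016/j.tcs.2013.05.013.

[2] A. Ponte, L. Paquete, J. Figueira, On beam search for multicriteria combinatorial optimization problems, in: CPAIOR 2012, vol. 7298 of *Lecture Notes in Computer Science*, Springer, 307–321, 2012.

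[3] K. Bringmann, T. Friedrich, P. Klitzke, Two-dimensional subset selection for hypervolume and epsilon-indicator, in: Proceedings of GECCO, 2014.

[4] V. Koltun, C. H. Papadimitriou, Approximately dominating representatives, Theoretical Computer Science 371 (2007) 148–154.

[5] K. Bringmann, S. Kisfaludi-Bak, M. Pilipczuk, E. J. van Leeuwen, On geometric set cover for orthants, in: Proceedings of ESA, 2019.

[6] T. M. Chan, Q. He, Y. Yu, On the fine-grained complexity of small-size geometric set cover and discrete $k$-center for small $k$, in: Proceedings of ICALP, 2023, arXiv:2305.01892.

[7] A. Lincoln, V. Vassilevska Williams, R. Williams, Tight hardness for shortest cycles and paths in sparse graphs, in: Proceedings of SODA, 2018, arXiv:1712.08147.

[8] S. Chen, T. Jiang, Y. Zhu, Subexponential-time exact-one hitting set, preprint, arXiv:2611.00994, 2026.

[9] R. Paturi, P. Pudlák, F. Zane, Satisfiability coding lemma, in: Proceedings of FOCS, 1997.

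[10] J. L. Bentley, Multidimensional binary search trees used for associative searching, Communications of the ACM 18 (1975) 509–517.

[11] M. de Berg, O. Cheong, M. van Kreveld, M. Overmars, Computational Geometry: Algorithms and Applications, 3rd edn., Springer, 2008.

[12] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, M. Wahlström, On problems as hard as CNF-SAT, ACM Transactions on Algorithms 12 (3) (2016).

[13] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai, Batch codes and their applications, in: Proceedings of STOC, 2004.

[14] M. A. Maddah-Ali, U. Niesen, Fundamental limits of caching, IEEE Transactions on Information Theory 60 (2014) 2856–2867.

[15] J. Spencer, Minimal scrambling sets of simple orders, Acta Mathematica Academiae Scientiarum Hungaricae 22 (1971) 349–353.

[16] P. K. Agarwal, C. M. Procopiuc, Exact and approximation algorithms for clustering, Algorithmica 33 (2002) 201–226.
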